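# A Short Proof of Variational Posterior Contraction for Neural Networks With Compressed Feature Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Bhattacharya, and Maiti studied binary classification by a one-hidden-layer sigmoid network with projected inputs and a Gaussian prior. For a fixed projection, and under their conditions on the network size, prior, approximation error, and projection, they showed that the mean-field variational posterior concentrates on shrinking Hellinger neighborhoods of the truth. We give a short, self-contained proof of this theorem. It uses no sieve, entropy bound, test, or lower bound on the marginal likelihood, and the likelihood is not tempered. The main step is to bound an integral from below by its part over one small cube. The argument gives a finite-sample risk bound with explicit constants and shows that two of the original requirements can be dropped.**

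***Index Terms*— Bayesian neural networks, Hellinger distance, posterior contraction, random compression, variational inference (VI).**

## I. Introduction

A Bayesian neural network (BNN) with many inputs is expensive to fit. Liu, Bhattacharya, and Maiti [1] reduce the cost by applying a random projection (RP) to the features and approximating the posterior by a product of Gaussians. Their main theorem says that, for a fixed projection satisfying conditions (C1)–(C4) below, this approximation contracts around the true distribution at a prescribed rate $\epsilon_n$.

The difficulty in such a theorem is easy to locate. Let $R$ be the likelihood ratio of a network against the truth, and let $h$ be its Hellinger distance from the truth. At each fixed parameter, $\sqrt R\,e^{nh^2}$ has mean at most one, so Fubini's theorem controls its integrals. That is enough for a posterior built from $\sqrt R$. The ordinary posterior is built from $R$ and calls for a bound on the integral of the square, $R\,e^{2nh^2}$, whose mean can be exponentially large.

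We close this gap with one observation. The logarithm of $\sqrt R\,e^{nh^2}$ changes little on a cube of polynomially small side. A bound on the integral therefore gives a bound at every point, and a pointwise bound can be squared. For a network with $K$ parameters, the price is the log-volume of the cube, of order $K\log n$, which is exactly what (C1) allows.

### A. Related Work

The proof in [1] is in its online supplement, which we have not consulted and do not use. Our comparison is with the route taken for uncompressed networks in [2] and [3], and with the general theory of untempered variational posteriors. In [2] and [3], one restricts the weights to a sieve, bounds its entropy, applies a likelihood-ratio inequality of the type proved in [4], and bounds the prior mass outside the sieve. A lower bound on the marginal likelihood then gives contraction of the exact posterior, which is transferred to the variational posterior. The general theorems of Zhang and Gao [5] and Ohn and Lin [6] streamline the transfer, but they assume tests that must still be constructed for the model at hand.

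Test-free proofs are well known for tempered likelihoods [7]–[9], including for neural networks [10], [11]. A tempered posterior is a different object from the one in [1]. Zhang [7] also treats the ordinary posterior, with an additional term involving a covering of the model. Steps 3 and 4 of our proof, Jensen's inequality and comparison with a narrow Gaussian, are standard in this literature; see especially [8].

Our Step 2 also has precedents. The use of the square root of the likelihood ratio follows Barron and Cover [12]. Their bound is carried to continuous parameters by lattice approximation in [13], and to arbitrary penalties on countable models in [14]. Catoni [15] analyzes an estimator by spreading mass over a small neighborhood of it. Closest to our argument, Golubev and Spokoiny [16] and Spokoiny [17] bound the supremum of a likelihood process on an unbounded set by a weighted integral of local maxima, which they control through local entropy. Step 2 is an elementary version of that device, with a deterministic Lipschitz estimate in place of the local entropy.

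### B. Our Contributions

First, we prove the theorem of [1] without invoking any statistical result. The cube argument replaces the sieve, the entropy calculation, the tests, and the prior tail estimate together, and the marginal likelihood is never estimated. Second, for the same model and any fixed projection, we obtain a finite-sample bound that covers both the variational and the exact posterior. Third, we show that the growth restriction on $p$ in (C1) and the lower bound on $\|Ax\|$ in (C4) are not needed.

## II. BNN on a Compressed Feature Space

### A. Model

Let $\psi(a)=e^a/(1+e^a)$. As in [1, Sec. V], the pairs $(y_i,x_i)_{i=1}^n$ are independent, $x_i$ is uniform on $[0,1]^p$, and
$$P(y_i=1\mid x_i)=\psi(\eta_0(x_i))$$
for a continuous function $\eta_0$. We write $E_0$ for expectation under their joint law $P_0^n$, and $E_x$ for expectation over a single uniform $x$.

Fix a $d\times p$ matrix $A$. The network acts on $z=Ax$ through
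$$\eta_\theta(z)=\beta_0+\sum_{j=1}^k\beta_j\,\psi(\gamma_{j0}+\gamma_j^\top z).$$
The parameter $\theta$ has $K=1+k+k(d+1)$ coordinates, and $\beta=(\beta_0,\dots,\beta_k)$. Put $\ell(y,a)=e^{ya}/(1+e^a)$, and define
$$\ell_0(y,x)=\ell(y,\eta_0(x)),\qquad \ell_\theta(y,x)=\ell(y,\eta_\theta(Ax)).$$
The squared Hellinger distance and the likelihood ratio are
$$h^2(\theta)=1-E_x\sum_{y\in\{0,1\}}\sqrt{\ell_0(y,x)\,\ell_\theta(y,x)},\qquad R(\theta)=\prod_{i=1}^n\frac{\ell_\theta(y_i,x_i)}{\ell_0(y_i,x_i)}.$$
Thus $h$ is the distance $d_{\rm H}$ of [1]. Let $\mathcal U_\varepsilon=\{\theta:h(\theta)\le\varepsilon\}$.

### B. Prior

Under the prior $\Pi$, the coordinates $\theta_r$ are independent $N(\mu_r,\sigma_r^2)$ variables with $\sigma_r>0$. The subscripts $\beta$, $j\gamma$, and $j0$ select the entries of $\mu$ and $\sigma$ that belong to $\beta$, $\gamma_j$, and $\gamma_{j0}$. The posterior is proportional to $R\,d\Pi$.

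## III. Variational Posterior

For a probability density $q$ on $\mathbb R^K$, set
$$F(q)=d_{\rm KL}(q,\Pi)-E_q\log R .$$
Since $R$ is bounded above for each sample, $F$ takes values in $(-\infty,\infty]$. Up to terms free of $q$, it is both the negative evidence lower bound and the Kullback–Leibler divergence from $q$ to the posterior. The variational posterior $q_A^*$ of [1] is therefore a minimizer of $F$ over the Gaussian densities with diagonal covariance. As usual, minimizers are taken to be measurable in the data.

## IV. Theoretical Results

All model quantities may depend on $n$. Assume that $A$ is orthonormal, that is, $AA^\top=I_d$, and let
$$\eta_{\theta^*}(x)=\beta_0^*+\sum_{j=1}^k\beta_j^*\,\psi(\gamma_j^{*\top}x)$$
be a network on the uncompressed features. The conditions of [1] are as follows.

**(C1)** $K\log n=o(n\epsilon_n^2)$ and $p=o(e^{n\epsilon_n^2})$.

**(C2)** $\|\mu_\beta\|_1^2=o(n\epsilon_n^2)$, $\ \sum_j\|A^\top\mu_{j\gamma}\|_1=O(1)$, $\ \log\|\sigma\|_\infty=O(\log n)$, and $\|\sigma^{-1}\|_\infty=O(1)$.

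**(C3)** $\|\eta_0-\eta_{\theta^*}\|_\infty=o(\epsilon_n^2)$, $\ \|\beta^*\|_1^2=o(n\epsilon_n^2)$, $\ \max_j\|(I-A^\top A)\gamma_j^*\|_1=o(n^{-1})$, and $\sum_j\|\gamma_j^*\|_1^2=O(1)$.

**(C4)** $\log\|Ax\|=O(\log n)$ and $1/\|Ax\|=o(n\epsilon_n^2)$.

Three points of interpretation should be recorded.

1. The symbol $k_A$ printed in (C1) of [1] is described there as the number of parameters, of order $kd$. This is our $K$.
2. In [1], the bounds on $\sigma$ are given block by block, and the hidden intercepts are not listed separately. We treat the intercepts like the other hidden weights: their standard deviations obey the same bounds, and $\sum_j|\mu_{j0}|=O(1)$. If the intercepts are instead omitted, as they are in $\eta_{\theta^*}$, one simply deletes them from the proof.
3. Condition (C4) does not specify the range of $x$. We use only that, for some constant $C$ and all large $n$,
$$P(\|Ax\|_2\le n^C)\ge 1/2\quad\text{for uniform }x. \tag{1}$$
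This holds whether (C4) is read uniformly in $x$, almost surely, or in probability.

**Theorem 1** ([1, Theorem 1]). *Let $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, and assume (C1)–(C4). Then, for every $\varepsilon>0$,*
$$q_A^*(\mathcal U_{\varepsilon\epsilon_n}^c)\longrightarrow 0\quad\text{in }P_0^n\text{-probability}.$$
*The second requirements of (C1) and (C4) may be omitted.*

We deduce this from a bound that needs none of (C1)–(C4). Define
$$c=1+\|\mu_\beta\|_1+\|\sigma\|_\infty,\qquad b(x)=c^2(1+\|Ax\|_2),\qquad B=E_x\,b(x).$$

**Theorem 2.** *In the model of Section II, let $q^*$ minimize $F$ over a family of densities that contains all Gaussians with diagonal covariance. For any fixed $\theta^\circ\in\mathbb R^K$, put*
$$\delta=\sup_{x\in[0,1]^p}|\eta_{\theta^\circ}(Ax)-\eta_0(x)|,\qquad w_r^\circ=\frac{\theta_r^\circ-\mu_r}{\sigma_r}.$$
*Then*
$$2n\,E_0E_{q^*}h^2\le n\delta+\|w^\circ\|_2^2+3K\log(2nKB)+10K. \tag{2}$$

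The terms on the right measure the approximation error, the distance from the approximating network to the prior mean, and the size of the network. If the family consists of all densities, then $q^*$ is the exact posterior. Both theorems are proved in the Appendix.

## V. Conclusion

For the compressed sigmoid network, a local Lipschitz estimate turns the elementary bound on the square root of the likelihood ratio into a bound for the ordinary variational posterior. This recovers the contraction theorem of [1] at the same rate. Like that theorem, our results concern one fixed projection and do not address the data-driven selection of projections.

## Appendix

### A. Proof of Theorem 2

Use the coordinates $w_r=(\theta_r-\mu_r)/\sigma_r$, and regard $R$, $h$, and $q$ as functions of $w$. The prior becomes the standard normal density $\phi$. The values of $F$ and the family of diagonal Gaussians are unchanged. Write $f_w(x)=\eta_\theta(Ax)$, and set
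$$g=\log R+2nh^2,\qquad \Lambda=nB+\sum_{i=1}^n b(x_i),\qquad t=\frac1{K\Lambda}.$$
Note that $\Lambda\ge1$, $t\le 1$, and $E_0(1/t)=2nKB$.

**Step 1: A Lipschitz estimate.** Since $0\le\psi\le1$ and $|\psi'|\le1$, changing first the output weights and then the hidden weights gives
$$|\eta_{\theta'}(z)-\eta_\theta(z)|\le(1+\|z\|_2)(1+\|\beta\|_1)\,\|\theta'-\theta\|_1 .$$
If $\theta$ and $\theta'$ correspond to $w$ and $w+u$, then $1+\|\beta\|_1\le c(1+\|w\|_1)$ and $\|\theta'-\theta\|_1\le c\|u\|_1$. Hence
$$|f_{w+u}(x)-f_w(x)|\le b(x)(1+\|w\|_1)\|u\|_1 .$$
Next, $|\partial_a\log\ell(y,a)|=|y-\psi(a)|\le1$. By Cauchy–Schwarz, it follows that
$$\Big|\partial_a\sum_y\sqrt{\ell_0(y,x)\,\ell(y,a)}\Big|\le\frac12\sum_y\sqrt{\ell_0(y,x)\,\ell(y,a)}\le\frac12 .$$
Summing the first of these derivative bounds over the sample and integrating the second over $x$, we obtain, for all $w$ and $u$,
$$|\log R(w+u)-\log R(w)|+2n\,|h^2(w+u)-h^2(w)|\le\Lambda(1+\|w\|_1)\|u\|_1 . \tag{3}$$

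**Step 2: From an integral to a pointwise bound.** For each fixed $v$, independence gives
$$E_0\,e^{g(v)/2}=e^{nh^2(v)}\big(1-h^2(v)\big)^n\le1 .$$
By Fubini's theorem, the random variable
$$Z=2^{-K}\int_{\mathbb R^K}e^{g(v)/2-\|v\|_1}\,dv$$
satisfies $E_0Z\le1$.

Now fix the sample and any $w$, and keep only the part of the integral over the cube $w+[-t,t]^K$. On this cube, $\|v-w\|_1\le Kt=1/\Lambda\le1$. Thus $\|v\|_1\le1+\|w\|_1$, and (3) gives $g(v)\ge g(w)-(1+\|w\|_1)$. The cube has volume $(2t)^K$, so
$$Z\ge t^K\exp\Big\{\tfrac12g(w)-\tfrac32(1+\|w\|_1)\Big\}.$$
Squaring yields
$$e^{g(w)}\le Z^2\,t^{-2K}\,e^{3+3\|w\|_1}\qquad\text{for every }w\in\mathbb R^K. \tag{4}$$

**Step 3: Jensen's inequality.** We have $\int e^{3\|w\|_1}\phi(w)\,dw\le(2e^{9/2})^K\le e^{6K}$. For every density $q$ with $F(q)<\infty$, Jensen's inequality and (4) therefore give
$$2nE_qh^2-F(q)=E_q\log\frac{e^g\phi}{q}\le\log\int e^g\phi\le2\log Z+2K\log\frac1t+9K. \tag{5}$$
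This holds for every sample and all such $q$ simultaneously, so $q$ may depend on the data.

**Step 4: One trial Gaussian.** Let $q^\circ=N(w^\circ,t^2I_K)$. Since $t\le1$,
$$d_{\rm KL}(q^\circ,\phi)=\tfrac12\big(\|w^\circ\|_2^2+Kt^2-K\big)+K\log\frac1t\le\tfrac12\|w^\circ\|_2^2+K\log\frac1t .$$
The bound $|\partial_a\log\ell|\le1$ gives $-\log R(w^\circ)\le n\delta$. Also, $E_{q^\circ}\|w-w^\circ\|_1\le Kt=1/\Lambda$. Hence, by (3),
$$-E_{q^\circ}\log R\le n\delta+1+\|w^\circ\|_1\le n\delta+K+\tfrac12\|w^\circ\|_2^2,$$
where the last inequality uses $|a|\le(1+a^2)/2$ and $K\ge2$. For each sample, $q^\circ$ belongs to the variational family, so
$$F(q^*)\le F(q^\circ)\le n\delta+\|w^\circ\|_2^2+K\log\frac1t+K. \tag{6}$$

Apply (5) to $q^*$ and add (6):
$$2nE_{q^*}h^2\le n\delta+\|w^\circ\|_2^2+3K\log\frac1t+10K+2\log Z .$$
Finally, take expectations. We have $\log Z\le Z-1$ with $E_0Z\le1$, and $E_0\log(1/t)\le\log(2nKB)$ by Jensen's inequality. This proves (2). ∎

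### B. Proof of Theorem 1

Choose $\theta^\circ$ with output weights $\beta^*$, hidden weights $A\gamma_j^*$, and zero hidden intercepts. This is the projected network considered in [1, Sec. V]. We check that each term on the right of (2) is $o(n\epsilon_n^2)$.

*Approximation error.* For $x\in[0,1]^p$,
$$|\gamma_j^{*\top}x-(A\gamma_j^*)^\top Ax|\le\|(I-A^\top A)\gamma_j^*\|_1 .$$
Since $\psi$ is 1-Lipschitz, (C3) gives
$$n\delta\le n\|\eta_0-\eta_{\theta^*}\|_\infty+n\|\beta^*\|_1\max_j\|(I-A^\top A)\gamma_j^*\|_1=o(n\epsilon_n^2)+o(\sqrt n\,\epsilon_n)=o(n\epsilon_n^2).$$

*Distance to the prior mean.* Because $AA^\top=I_d$, we have $\|A\gamma_j^*\|_2\le\|\gamma_j^*\|_1$ and $\|\mu_{j\gamma}\|_2\le\|A^\top\mu_{j\gamma}\|_1$. By (C2) and (C3),
$$\|w^\circ\|_2\le\|\sigma^{-1}\|_\infty\Big\{\|\beta^*\|_1+\|\mu_\beta\|_1+\Big(\sum_j\|\gamma_j^*\|_1^2\Big)^{1/2}+\sum_j\big(\|A^\top\mu_{j\gamma}\|_1+|\mu_{j0}|\big)\Big\}=o(\sqrt n\,\epsilon_n).$$

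*Network size.* For large $n$, (C1) gives $d\le K\le n$, and (C2) gives $c\le n^{O(1)}$. If (C4) is read uniformly in $x$, then $B\le n^{O(1)}$ at once. The same bound follows from (1) alone. Indeed, with $m=E_xAx$, we have $E_x\|Ax-m\|_2^2=d/12$, so $\|Ax-m\|_2\le\sqrt d$ with probability at least $11/12$. This event meets the event in (1). Therefore $\|m\|_2\le n^C+\sqrt d$ and $E_x\|Ax\|_2\le n^C+2\sqrt d$. In either case,
$$3K\log(2nKB)+10K=O(K\log n)=o(n\epsilon_n^2).$$

Theorem 2 now gives $E_0E_{q_A^*}h^2=o(\epsilon_n^2)$. By Markov's inequality,
$$E_0\,q_A^*(\mathcal U_{\varepsilon\epsilon_n}^c)\le\frac{E_0E_{q_A^*}h^2}{\varepsilon^2\epsilon_n^2}\longrightarrow0,$$
which implies convergence in probability. The second requirements of (C1) and (C4) were not used. ∎
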